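# The Policy Improvement Error of Neural PPO Costs a Square Root under Every Penalty Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

Each iteration of neural proximal policy optimization (PPO) solves two regressions, one for the critic and one for the actor. When the actor's root mean squared error is $\epsilon$, the analysis of Liu, Cai, Yang and Wang (2019) guarantees an optimality gap of order $\epsilon^{1/3}$. Later analyses reach order $\epsilon$ under stronger coverage conditions. We prove that, under the original error and coverage conditions, the optimal exponent is $1/2$. For every schedule of KL penalties, we construct a run with an exact critic and actor error $\epsilon$ in which every iterate is at least $\epsilon^{1/2+o(1)}$-suboptimal. The underlying decision process has polylogarithmically many states, four actions, discount factor $0.9$, and a bounded density ratio. Conversely, a constant penalty attains $O(\sqrt\epsilon)$ while depending only linearly on the critic's error. The main ingredient is a cascade in which each long step moves the policy onto states that the preceding regression did not constrain.

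## 1 Introduction

PPO (Schulman et al., 2017) improves a policy by maximizing its estimated advantage minus a KL penalty. In the neural version analyzed by Liu, Cai, Yang and Wang (2019), one network is fitted to the action-value function. A second network is then fitted to a weighted average of the critic and the previous actor. Their global convergence theorem needs little from these regressions. Each must have small mean squared error under the current policy's state distribution, and that distribution must cover the optimal policy's.

Write $\epsilon$ for the error of policy improvement (the actor) and $\epsilon'$ for the error of policy evaluation (the critic). With problem constants suppressed, their bound on the best of $K$ iterates is
$$K^{-1/2}+K\epsilon+\epsilon'. \tag{1.1}$$
The best choice of $K$ gives $\epsilon^{1/3}+\epsilon'$. From the unequal weights, they infer that the actor's error is the more important one. An upper bound alone cannot establish this, and later work appears to point the other way. With geometrically decreasing penalties and additional coverage, Alfano, Yuan and Rebeschini (2023) obtain an error floor that is linear in the combined regression error.

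This leaves three questions. (i) Is the asymmetry in (1.1) real? (ii) Can a better penalty schedule remove it without additional coverage? (iii) How far can (1.1) be improved?

**Contribution.** We show that the optimal replacement for (1.1), over all penalty schedules, is
$$K^{-1}+\sqrt\epsilon+\epsilon', \tag{1.2}$$
up to a factor $\epsilon^{o(1)}$. To guarantee a gap $\Delta$, it therefore suffices to fit the critic to accuracy of order $\Delta$, but the actor must be fitted to accuracy $\Delta^{2-o(1)}$.

The main result is the lower bound. It places no condition on the schedule, which may be constant, geometric, or as irregular as the schedules that accelerate gradient descent (Altschuler and Parrilo, 2023). The proof rests on a dilemma. If the steps are short, many refits are needed, and their errors erase what has been learned. If the steps are long, an error on a set of probability $\epsilon^3$ can be amplified until it reaches states that the optimal policy visits.

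The lower bound concerns what a mean squared error guarantee implies. The errors are chosen adversarially subject to that guarantee, and we do not claim that stochastic gradient descent produces them.

**More Related Work.** Agarwal et al. (2021) prove the rate $1/K$ for exact natural policy gradient. They also prove the rate $1/\sqrt K$ with function approximation when only the comparator is covered. Their method does not refit the actor. Vieillard et al. (2020) show that KL regularization averages evaluation errors when the improvement step is exact.

Geometric schedules give linear convergence in tabular problems (Xiao, 2022), for log-linear policies (Yuan et al., 2023), and for general actors (Alfano et al., 2023). The last of these is the closest upper bound to our setting. Its Assumption A2 requires each sampling distribution to cover the *next* iterate as well as the optimal policy. Our result shows that coverage of the optimal policy alone yields neither the linear rate nor the linear error floor.

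The lower bounds of Johnson, Pike-Burke and Rebeschini (2023) and Barua and Khodadadian (2026) concern exact updates. Li, Zhang and Jiang (2026) study offline failures caused by an actor class that is incompatible with the critic. In our example, the actor class represents every regression target exactly.

Several ideas in the proofs are classical. Kakade and Langford (2002) explain why greedy steps are unsafe under distribution shift. Our oscillating component adapts the alternating losses that defeat follow-the-leader, and our upper bound adapts the small-loss analysis of exponential weights; see Cesa-Bianchi and Lugosi (2006) for both. Chains that delay policy iteration are also standard (Johnson et al., 2023). To our knowledge, the cascade and the exponent $1/2$ are new.

## 2 Background

We use the conventions of Liu et al. (2019).

**Markov Decision Process.** Consider a Markov decision process (MDP) $(\mathcal S,\mathcal A,\mathcal P,r,\gamma)$ with finite $\mathcal A$. Values are normalized, so that
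$$Q^\pi(s,a)=(1-\gamma)r(s,a)+\gamma\,\mathbb E[V^\pi(s')\mid s,a],\qquad V^\pi(s)=\langle Q^\pi(s,\cdot),\pi(\cdot\mid s)\rangle .$$
Let $\nu_\pi$ and $\sigma_\pi=\nu_\pi\pi$ be the stationary state and state-action distributions of $\pi$. Those of the optimal policy $\pi^*$ are $\nu^*$ and $\sigma^*$, and its value is $V^*$. The optimality gap is
$$\Delta(\pi)=\mathbb E_{\nu^*}[V^*(s)-V^\pi(s)].$$
The performance difference lemma (Kakade and Langford, 2002; Liu et al., 2019, Lemma 5.1) states that
$$(1-\gamma)\Delta(\pi)=\mathbb E_{\nu^*}\langle Q^\pi(s,\cdot),\pi^*(\cdot\mid s)-\pi(\cdot\mid s)\rangle. \tag{2.1}$$

**Neural Networks.** Each state-action pair is represented by a vector $x\in\mathbb R^d$. The actor and critic have the form
$$u_\alpha(x)=m^{-1/2}\sum_{i=1}^m b_i\max\{\alpha_i^\top x,0\}.$$
The $b_i$ are independent random signs, and the initial weights $\alpha_i(0)\sim N(0,I_d/d)$ are independent. Training keeps $\alpha$ in a Euclidean ball around $\alpha(0)$. The linearization of $u_\alpha$ freezes the activation pattern at $\alpha(0)$.

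## 3 Neural PPO with an Arbitrary Penalty Schedule

A *schedule* is any sequence of positive penalties $\beta_0,\beta_1,\dots$. The length of step $k$ and the total length before it are
$$\eta_k=1/\beta_k,\qquad S_k=\sum_{j<k}\eta_j .$$
We set $S_k=0$ for $k\le0$.

**Policy Improvement and Policy Evaluation.** The $k$-th policy is $\pi_k\propto\exp(S_kf_k)$, where $f_k$ is the actor. In particular, $\pi_0$ is uniform. Given a critic $Q_k$, the exact KL-penalized update is proportional to $\pi_k\exp(\eta_kQ_k)$. Neural PPO approximates it by regression. Write $\nu_k=\nu_{\pi_k}$, $\sigma_k=\sigma_{\pi_k}$, and $\tilde\sigma_k=\nu_k\pi_0$.

**Definition 3.1.** An *$(\epsilon,\epsilon')$-run* is a sequence $(f_k,Q_k)_{k\ge0}$ with $f_0=0$ such that, for every $k$,
$$\Big\|f_{k+1}-\frac{S_kf_k+\eta_kQ_k}{S_{k+1}}\Big\|_{L^2(\tilde\sigma_k)}\le\epsilon,\qquad \|Q_k-Q^{\pi_k}\|_{L^2(\sigma_k)}\le\epsilon'. \tag{3.1}$$

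These are the hypotheses of the error propagation lemma of Liu et al., with temperature $\tau_k=1/S_k$. For their schedule $\beta_k=\beta\sqrt K$, this is exactly their choice $\tau_k=\beta\sqrt K/k$. For any schedule, it makes the regression target a convex combination of $f_k$ and $Q_k$, so the target keeps the same scale.

**Density Ratios.** As in their analysis, coverage is measured by
$$\varphi_k^*=\Big\|\frac{d\nu^*}{d\nu_k}\Big\|_{L^2(\nu_k)},\qquad \psi_k^*=\Big\|\frac{d\sigma^*}{d\sigma_k}-\frac{d\nu^*}{d\nu_k}\Big\|_{L^2(\sigma_k)}.$$
Their third coefficient $\phi_k^*$ is at most $|\mathcal A|\varphi_k^*$. The coefficient $\psi_k^*$ multiplies only $\epsilon'$, so it plays no role when the critic is exact.

## 4 Main Results

### 4.1 Lower Bound for Every Schedule

**Theorem 4.1 (Lower Bound).** There are absolute constants $c_0,\epsilon_0>0$ with the following property. For every $\epsilon\in(0,\epsilon_0]$, every $K\in\{1,2,\dots,\infty\}$, and every schedule, there exist an MDP and an $(\epsilon,0)$-run such that:

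1. $\gamma=0.9$, $|\mathcal A|=4$, $|\mathcal S|\le\log^2(1/\epsilon)$, and $|r|\le10$.
2. Every policy $\pi$ has a unique stationary distribution, with $\nu^*\le36\,\nu_\pi$.
3. $|Q^\pi|\le2$ for every $\pi$, and $|f_k|\le3$ for every $k$.
4. For every integer $0\le k\le K$ and every state $s$,
$$V^*(s)-V^{\pi_k}(s)\ \ge\ \Big(\frac1K+\sqrt\epsilon\Big)\exp\big(-c_0\log^{2/3}(1/\epsilon)\big).$$

*Proof.* The proof occupies Section 5 and Appendices A–C. ∎

Taking $K=\infty$ gives a floor of $\epsilon^{1/2+o(1)}$ for all iterates. Taking $\epsilon=K^{-p}$, for any fixed $p\ge2$, shows that even very accurate regressions do not guarantee a rate better than $K^{-1-o(1)}$.

The example fits inside the networks of Section 2 with a small radius.

**Proposition 4.2 (Realization by Networks).** Represent the $d=|\mathcal S||\mathcal A|$ pairs by the standard basis of $\mathbb R^d$, and let $m\ge32\log(40d)$. With probability at least $0.9$, the following holds. Every function $\mathcal S\times\mathcal A\to[-3,3]$ equals both $u_\alpha$ and its linearization for some $\alpha$ with $\|\alpha-\alpha(0)\|_2\le4\sqrt{9d+10}$.

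*Proof.* This is shown in Appendix D. ∎

Thus all actors and critics in Theorem 4.1 are networks of radius $O(\log(1/\epsilon))$. The realizability assumption of Liu et al. holds with the same radius. Their anti-concentration assumption does not hold on this finite input set, but they use it only to derive the error bounds (3.1), which we verify directly.

### 4.2 Matching Upper Bound

**Theorem 4.3 (Upper Bound).** Suppose that $|r|\le R$, and set $\beta_k=8R/(1-\gamma)$. Every $(\epsilon,\epsilon')$-run with $|Q_k|\le R$, $\varphi_k^*\le\varphi$, and $\psi_k^*\le\psi$ satisfies, for every $K\ge1$,
$$\frac1K\sum_{k<K}\Delta(\pi_k)\le\frac{16R\log|\mathcal A|}{(1-\gamma)^2K}+\frac{2\sqrt{|\mathcal A|}\,\varphi\,(K+1)\,\epsilon}{1-\gamma}+\frac{2(\varphi+\psi)\,\epsilon'}{1-\gamma}.$$
No condition on $\psi_k^*$ is needed when $\epsilon'=0$. If the critic's error is instead measured in $L^2(\tilde\sigma_k)$, the bound holds with $\varphi+\psi$ replaced by $3\sqrt{|\mathcal A|}\,\varphi$.

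*Proof.* This is shown in Appendix E. ∎

Applying the theorem to the first $\min\{K,\lceil\epsilon^{-1/2}\rceil\}$ iterates gives (1.2). Its last sentence shows that the asymmetry persists when the two errors are measured in the same norm.

The term $\epsilon'$ is also necessary. Take one state with two actions whose values differ by $\epsilon'$. A critic that reports their average leaves the policy uniform forever.

Together, Theorems 4.1 and 4.3 determine the exponent.

**Corollary 4.4 (Optimal Error Exponent).** Let
$$\mathcal E(\epsilon)=\inf_{\text{schedules}}\ \sup_{\text{MDPs},\ (\epsilon,0)\text{-runs}}\ \inf_{k\ge0}\Delta(\pi_k),$$
where the MDPs have $\gamma=0.9$, four actions, $|r|\le10$, and $\nu^*\le36\nu_\pi$ for every $\pi$. Then $\mathcal E(\epsilon)=\epsilon^{1/2+o(1)}$ as $\epsilon\to0$.

The hard MDP depends on the schedule. Our lower bound therefore does not cover penalties chosen from the observed data, as in line search. It also does not cover entropy-regularized updates. We have not determined whether the subpolynomial factor is necessary.

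## 5 Proof Sketch

This section proves Theorem 4.1 from three lemmas, which are proved in the appendices. Throughout, $\epsilon$ is smaller than a suitable absolute constant. Set
$$\Lambda=3\log(1/\epsilon),\qquad J=\lceil\Lambda^{1/3}\rceil,\qquad G=e^{\Lambda/J},\qquad B=18\Lambda G,$$
$$N=\min\{K,\lceil\epsilon^{-1/2}\rceil\},\qquad g=\frac1{64BJN}.$$
Thus $e^{-\Lambda}=G^{-J}=\epsilon^3$ and $G\ge4$. Let $\bar k$ be the first index with $S_{\bar k}\ge10\Lambda/\epsilon$, and let $\bar k=\infty$ if there is none.

**Costs and Weights.** We specify each action by a cost $c(s,a)\ge0$ and weights $p(s'\mid s,a)\ge0$. Unspecified costs and weights are zero. The weights of an action will sum to at most $0.8$, and its cost plus its weights to at most $1$. Define
$$C^\pi(s,a)=c(s,a)+\sum_{s'}p(s'\mid s,a)D^\pi(s'),\qquad D^\pi(s)=\langle C^\pi(s,\cdot),\pi(\cdot\mid s)\rangle .$$
Both lie in $[0,1]$. We write $D^\pi(\mu)$ for the average under a distribution $\mu$, and $C_k,D_k$ when $\pi=\pi_k$.

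To obtain an MDP, add a state $\bot$ with no cost or weights, and fix a reset distribution $\mu$. Put $\gamma=0.9$ and $r=-10c$. From $(s,a)$, move to $s'$ with probability $\mu(s')/9+p(s'\mid s,a)/0.9$, and send all remaining probability to $\bot$. The reset makes $\nu_\pi$ unique and gives $\nu_\pi\ge\mu/9$. Substitution into the Bellman equation gives
$$Q^\pi=-C^\pi-D^\pi(\mu). \tag{5.1}$$

A state with one or two distinct actions repeats them equally to fill the four slots. The only state with three distinct actions repeats its zero-cost action. Copies of an action are always treated identically. Every state will have exactly one zero-cost action up to copies. These actions form $\pi^*$, so $V^*=0$ and
$$V^*(s)-V^\pi(s)\ge D^\pi(\mu)\quad\text{for every }s. \tag{5.2}$$

**Perturbations.** We describe a run by cumulative costs $Z_k$ and perturbations $e_k$:
$$Z_0=0,\qquad Z_{k+1}=Z_k+\eta_kC_k+e_k,\qquad \pi_k\propto e^{-Z_k}.$$
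Take $Q_k=Q^{\pi_k}$ and, for $k\ge1$,
$$f_k=-\frac1{S_k}\Big(Z_k+\sum_{j<k}\eta_jD_j(\mu)\Big).$$
By (5.1), the actor's residual in (3.1) is $-e_k/S_{k+1}$. Perturbations are zero unless specified. At each state $s$, they will be of one of two kinds:

- *Small:* $|e_k(s,\cdot)|\le\epsilon S_{k+1}/2$.
- *Hidden:* $|e_k(s,\cdot)|\le4S_{k+1}$ and $\nu_k(s)\le\epsilon^3$.

The mean squared residual is then at most $\epsilon^2/4+16|\mathcal S|\epsilon^3\le\epsilon^2$, as required. We will also maintain $|Z_k|\le2S_k$, which gives $|f_k|\le3$.

A *leaf* is a state with no outgoing weights, a good action of cost $0$, and a bad action of cost $1$. Its *margin* is $Z_k(\text{bad})-Z_k(\text{good})$. We perturb only its bad action. An unperturbed leaf has margin $S_k$, and its value of $D_k$ is
$$u_k=\frac1{1+e^{S_k}}.$$
The MDP contains a shared leaf $o$ that is never perturbed.

**Three Components.** A *component* is a set of states with prescribed perturbations and a distinguished *root*. Its weights lead only to its own states or to $o$. The reset and all outside weights enter it only at the root. Its dynamics therefore do not depend on the rest of the MDP.

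In each of the following lemmas, all perturbations are small or hidden, and $|Z_k|\le2S_k$. Moreover, the root's zero-cost action puts weight only on $o$ and on the root itself, with at most $0.6$ on the root.

Call an index $k$ *fast* if $S_k\ge1/g$ and $S_{k-N}\le S_k/2$.

**Lemma 5.1 (Erosion).** There is a one-state component such that $D_k(\text{root})\ge g/4$ whenever $k\le K$ is not fast.

Call step $t$ *large* if $\eta_t\ge B$, and *giant* if $\eta_t>GS_t$. Suppose that a large step $t$ is preceded by at least $J$ large steps, and let $t_1<\dots<t_J$ be the last $J$ of them. We call $t$ *ripe* if none of $t_1,\dots,t_J$ is giant and
$$S_{t_1}\ge1/g,\qquad n(t):=t-t_1\le JN.$$

**Lemma 5.2 (Cascade).** For every ripe step $t$, there is a component with $3J+3$ states such that
$$D_t(\text{root})\ge\frac1{144\,B\,n(t)}.$$

**Lemma 5.3 (Oscillation).** If $\bar k<\infty$, there is a three-state component such that $D_k(\text{root})\ge1/4$ for every $k>\bar k$.

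*Proof of Theorem 4.1.* We first choose the components and place a chain of states above them. We then show that a good iterate would force a long sequence of large steps none of which is ripe, which is impossible.

**Step 1: Choosing the cascades.** Call an index $1\le k<\bar k$ *rich* if the ripe steps in $[k-N,k)$ have total length at least $S_k/8$. A rich index has $1\le S_k<10\Lambda/\epsilon$. Group the rich indices by the dyadic interval $[2^i,2^{i+1})$ containing $S_k$. There are at most $\Lambda-2$ groups.

Let $k$ be the first index of a group. Consider the intervals $[t-n(t),t)$ for ripe $t\in[k-N,k)$. They lie in $[k-(J+1)N,k)$. An integer $j$ belongs to such an interval only if $t$ is one of the first $J$ large steps after $j$. Hence $\sum_tn(t)\le2J^2N$, and some such $t$ satisfies
$$\frac{\eta_t}{n(t)}\ge\frac{S_k}{16J^2N}.$$
Include the cascade for this $t$. Every $k'$ in the group has $k'>t$ and $S_{k'}\le2S_k$, so
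$$\eta_tD_t(\text{root})\ge\frac{S_{k'}}{4608\,BJ^2N}.$$

Also include the erosion component and, if $\bar k<\infty$, the oscillating component. Let $\mu_0$ be uniform on the roots, of which there are at most $\Lambda$. Put $g_0=1/(576BJ^2N\Lambda)$, so that $g_0\le g/(4\Lambda)$. We have established:

- **(a)** If $k\le K$ is not fast, or if $k>\bar k$, then $D_k(\mu_0)\ge g_0$.
- **(b)** If $k$ is rich, then $\sum_{t<k}\eta_tD_t(\mu_0)\ge g_0S_k/8$.

**Step 2: Adding the chain.** Let $M=J^2+2$ and $g_j=64^{-j}g_0$. For $j=1,\dots,M$, add an unperturbed state $h_j$ with two actions. The action *go* has weights $\mu_{j-1}/2$, and the action *stop* has cost $g_{j-1}/16$. Define $\mu_j=(\mu_{j-1}+\delta_{h_j})/2$.

Call $k$ *$j$-good* if $D_k(\mu_j)<g_j$. For $j\ge1$, a $j$-good index is also $(j-1)$-good, because $\mu_{j-1}\le2\mu_j$. It also satisfies
$$\sum_{t<k}\eta_tD_t(\mu_{j-1})<g_{j-1}S_k/8. \tag{5.3}$$
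Indeed, if (5.3) failed, then $Z_k(h_j,\text{go})\ge Z_k(h_j,\text{stop})$. The policy would stop with probability at least $1/2$, giving $D_k(\mu_j)\ge g_{j-1}/64=g_j$.

**Step 3: No iterate is $M$-good.** Suppose that $k\le K$ is $j$-good, where $j\ge1$ and $k<\bar k$. By (a), it is fast. By (b) and (5.3) at level $1$, it is not rich. The steps in $[k-N,k)$ therefore have total length at least $S_k/2$. Among them:

- steps that are not large contribute at most $NB\le S_k/64$;
- ripe steps contribute less than $S_k/8$;
- steps whose index is not $(j-1)$-good contribute less than $S_k/8$, by (5.3).

Consequently, some $t\in[k-N,k)$ is large, not ripe, and $(j-1)$-good.

Now suppose that an index $k\le K$ with $k<\bar k$ is $(J^2+1)$-good. Repeating this argument gives
$$k_0<k_1<\dots<k_{J^2}<k.$$
Each $k_i$ is large, fast, and not ripe, and consecutive indices differ by at most $N$.

Since $S_{k_0}\ge1$ and $S_k<10\Lambda/\epsilon<G^J$, fewer than $J$ steps in $[k_0,k)$ are giant. One of the $J$ intervals $[k_{iJ},k_{(i+1)J})$ thus contains no giant step. This interval contains at least $J$ large steps, has length at most $JN$, and starts at an index with $S_{k_{iJ}}\ge1/g$. Hence $k_{(i+1)J}$ is ripe, a contradiction.

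It follows that no index $k\le K$ below $\bar k$ is $(M-1)$-good. If $\bar k\le K$, then (5.3) fails for $k=\bar k$ and $j=M$, so $\bar k$ is not $M$-good. Indices above $\bar k$ are not $0$-good, by (a). Therefore
$$D_k(\mu_M)\ge g_M\quad\text{for all }k\le K.$$

**Step 4: The reset distribution.** Set
$$\mu=\frac14\Big(\delta_\bot+\delta_o+\mu_0+\frac1M\sum_{j=1}^M\delta_{h_j}\Big).$$
Then $\mu\ge\mu_M/(4M)$. By (5.2), the gap at every state is at least
$$\frac{g_M}{4M}=\frac{64^{-M}}{2304\,MBJ^2N\Lambda}=\frac{e^{-O(\Lambda^{2/3})}}{N}.$$
Since $1/N\ge(1/K+\sqrt\epsilon)/3$, this proves item 4. The number of states is $O(\Lambda J+J^2)=O(\Lambda^{4/3})$, which is at most $\log^2(1/\epsilon)$.

It remains to bound the density ratio. The distribution $\nu^*$ is supported on $\bot$, $o$, the roots, and the chain. On the chain, stationarity gives
$$\nu^*(h_j)=\frac1{36M}+\frac59\sum_{i>j}2^{-(i-j)}\nu^*(h_i),$$
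so $\max_j\nu^*(h_j)\le1/(16M)$. At a root $s$, it gives
$$\nu^*(s)\le\frac{\mu(s)}9+\frac59\cdot\frac1{16}\,\mu_0(s)+\frac23\nu^*(s).$$
As $\mu_0(s)=4\mu(s)$, this implies $\nu^*(s)\le\mu(s)$. Finally, $\mu(\bot)=\mu(o)=1/4$. Thus $\nu^*\le4\mu\le36\nu_\pi$ for every $\pi$. ∎

## A Proof of Lemma 5.1

The root has a good action of cost $0$ and a bad action of cost $g$. Let $m_k=Z_k(\text{bad})-Z_k(\text{good})$. Perturb the bad action so that
$$m_{k+1}=\max\{m_k+g\eta_k-\epsilon S_{k+1}/2,\ -gS_{k+1}\}.$$
By induction, $|m_k|\le gS_k$, and every perturbation is nonpositive and small.

It suffices to show that $m_k\le1$ whenever $k\le K$ is not fast, because then $D_k\ge g/(1+e)\ge g/4$. This is immediate if $S_k<1/g$.

Otherwise $S_{k-N}>S_k/2$. In particular $N<k\le K$, so $N=\lceil\epsilon^{-1/2}\rceil$ and $g\le1/(4N)\le N\epsilon/4$. If $m_j=-gS_j$ for some $j\in(k-N,k]$, then
$$m_k\le-gS_j+g(S_k-S_j)\le0.$$
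If not, each of the last $N$ steps subtracts at least $\epsilon S_k/4$, so
$$m_k\le gS_k-N\epsilon S_k/4\le0.\qquad ∎$$

## B Proof of Lemma 5.2

Write $t_{J+1}=t$ and $T=Bn(t)$. Ripeness gives
$$B\le T\le S_{t_1}/64.$$
The steps strictly between $t_i$ and $t_{i+1}$ are not large, so their total length is at most $T$.

For $1\le i\le J$, put $w_i=16\Lambda/\min\{\eta_{t_i},S_{t_i}\}$. This minimum is at least $B$, and $t_i$ is not giant. Hence
$$w_i\le0.9/G\le1/4,\qquad 16\Lambda\le\eta_{t_i}w_i\le16\Lambda G. \tag{B.1}$$

**Construction.** The component consists of a root, states $y_0,\dots,y_J$, and leaves $x_1,\dots,x_J,x_0',\dots,x_J'$. Put $w=1/(4T)$. The positive costs $\kappa_i$ are defined in the induction below.

| State | Action | Cost | Weights |
|---|---|---|---|
| $y_0$ | only action | $0$ | $1/2$ on $x_0'$ |
| $y_i$, $i\ge1$ | stay | $0$ | $w_i$ on $y_{i-1}$, and $(1-w_i)/2$ on $x_i$ |
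| $y_i$, $i\ge1$ | switch | $\kappa_i$ | $1/2$ on $x_i'$ |
| root | safe | $0$ | $1/2$ on $o$ |
| root | enter | $1/S_t$ | $w$ on $y_J$, and $(1-w)/2$ on $o$ |

To *flip* a leaf at time $k$ means to choose $e_{k-1}$ so that its margin at time $k$ is $-S_k$ instead of $S_k$. We flip $x_0'$ at time $t_1$. For $i\ge1$, we flip $x_i'$ at time $t_i+1$ and $x_i$ at time $t_i+2$. There are no other perturbations, so $|Z_k|\le S_k$.

Every leaf has margin at most $S_k$, and hence $D_k\ge u_k$. It follows that the excess cost
$$W_k^i=D_k(y_i)-u_k/2$$
lies in $[0,1]$. We prove by induction on $i$ that the flips at level $i$ are hidden and that
$$W_{t_{i+1}}^i\ge1/4,\qquad I_i:=\sum_{k<t_{i+1}}\eta_kW_k^i\le4T. \tag{B.2}$$

**Level $0$.** The leaf $x_0'$ is reached only along $y_J,y_{J-1},\dots,y_0$. By stationarity and (B.1), every policy satisfies
$$\nu_\pi(x_0')\le\prod_{i=1}^J(w_i/0.9)\le G^{-J}=\epsilon^3.$$
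Its flip is therefore hidden. Before time $t_1$ it is unperturbed, so $I_0=0$. At time $t_1$, we have $W_{t_1}^0=(1-2u_{t_1})/2\ge1/4$.

**Level $i\ge1$.** The dynamics at lower levels do not depend on $\kappa_i$, so we may define
$$\kappa_i=\frac{\Lambda+w_iI_{i-1}}{S_{t_i}}.$$
Since $\Lambda/S_{t_i}\le w_i/16$ and $I_{i-1}/S_{t_i}\le1/16$, we have $\kappa_i\le w_i/8$.

For $k\le t_i$, neither $x_i$ nor $x_i'$ has been flipped. Thus
$$C_k(y_i,\text{stay})=u_k/2+w_iW_k^{i-1},\qquad C_k(y_i,\text{switch})=u_k/2+\kappa_i. \tag{B.3}$$
Let $X_k=Z_k(y_i,\text{switch})-Z_k(y_i,\text{stay})$. By (B.1), (B.3), and the induction hypothesis,
$$X_{t_i}=\kappa_iS_{t_i}-w_iI_{i-1}=\Lambda,$$
$$X_{t_i+1}\le\Lambda+\eta_{t_i}(w_i/8-w_i/4)\le-\Lambda.$$
So *switch* has probability at most $\epsilon^3$ at time $t_i$, and *stay* has probability at most $\epsilon^3$ at time $t_i+1$. These actions are the only entrances to $x_i'$ and $x_i$, respectively. Therefore
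$$\nu_{t_i}(x_i')\le\epsilon^3,\qquad \nu_{t_i+1}(x_i)\le\epsilon^3,$$
and both flips are hidden.

At time $t_{i+1}$, the margin of $x_i'$ is at most $-S_{t_i+1}+T\le-\Lambda$. If $t_{i+1}=t_i+1$, the policy at $y_i$ switches with probability at least $1-\epsilon^3$. If $t_{i+1}\ge t_i+2$, then $x_i$ has also been flipped and has margin at most $-\Lambda$, so both actions are costly. In either case,
$$D_{t_{i+1}}(y_i)\ge\tfrac38(1-\epsilon^3)^2.$$
Since $u_{t_{i+1}}\le\epsilon^3$, the first inequality in (B.2) follows.

For the second, split the sum into $k<t_i$, $k=t_i$, and $t_i<k<t_{i+1}$. By (B.3), $W_k^i\le\max\{\kappa_i,w_iW_k^{i-1}\}$ for $k\le t_i$. Hence
$$I_i\le(\kappa_iS_{t_i}+w_iI_{i-1})+\eta_{t_i}w_i+T\le\Lambda+2T+16\Lambda G+T\le4T.$$
This completes the induction.

**The root.** By (B.2),
$$Z_t(\text{enter})-Z_t(\text{safe})=1+wI_J\le2.$$
The policy enters with probability at least $1/(1+e^2)\ge1/9$. Therefore
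$$D_t(\text{root})\ge\frac19\,w\,W_t^J\ge\frac1{144T}.\qquad ∎$$

## C Proof of Lemma 5.3

Put $\kappa=2.5\Lambda/S_{\bar k}$. Then $\kappa\le\epsilon/4$, and $\Lambda\le\epsilon S_k/10$ for $k\ge\bar k$.

The root has three distinct actions. The action *loop* has cost $0$, weight $0.6$ on the root, and weight $0.2$ on $o$. The actions *left* and *right* each have cost $\kappa$ and weight $1/2$ on a leaf of their own.

**Initialization.** We make no perturbation before step $\bar k$. For $k\le\bar k$, write $W_k=D_k(\text{root})-u_k/2$. Then
$$C_k(\text{loop})=u_k/2+0.6W_k,\qquad C_k(\text{left})=C_k(\text{right})=u_k/2+\kappa.$$
Thus $W_k$ is a convex combination of $0.6W_k$ and $\kappa$, which forces $0\le W_k\le\kappa$. The cumulative costs of *left* and *right* consequently exceed that of *loop* by an amount in $[0.4\kappa S_k,\kappa S_k]$. At time $\bar k$, this amount is at least $\Lambda$, so both leaves have stationary probability at most $\epsilon^3$.

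At step $\bar k$, leave *loop* unperturbed and set
$$Z_{\bar k+1}(\text{left})=Z_{\bar k+1}(\text{loop})-2\Lambda,\qquad Z_{\bar k+1}(\text{right})=Z_{\bar k+1}(\text{loop})-\Lambda.$$
These perturbations have size at most $\kappa S_{\bar k+1}+2\Lambda$, so they are small. Set the margin of the left leaf to $-2\Lambda$ by a hidden perturbation.

**Invariant.** Let $X_k=Z_k(\text{right})-Z_k(\text{left})$. The *leader* is whichever of *left* and *right* has the smaller cumulative cost. For every $k>\bar k$, we maintain:

1. $\Lambda\le|X_k|\le S_k$.
2. $Z_k(\text{loop})\ge\frac12\big(Z_k(\text{left})+Z_k(\text{right})\big)+\Lambda$.
3. The leader's leaf has margin $-2|X_k|$, and the other leaf has margin in $[\Lambda,2S_k]$.

These conditions hold at time $\bar k+1$.

Under the invariant, the leader has probability at least $1-3\epsilon^3$. Its leaf has $D_k\ge1-\epsilon^3$, while the other leaf and $o$ have $D_k\le\epsilon^3$. Hence $D_k(\text{root})$ is within $\kappa+4\epsilon^3$ of $1/2$, which gives the claimed bound. To the same accuracy, the values of $C_k$ for the leader, the other side, and *loop* are $1/2$, $0$, and $0.3$.

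**Update at the root.** Increase these three cumulative costs by exactly $\eta_k/2$, $0$, and $0.3\eta_k$. If *left* and *right* are then less than $\Lambda$ apart, lower the smaller by $\Lambda/2$ and raise the other by $\Lambda/2$, breaking ties arbitrarily.

The resulting perturbation is at most $(\kappa+4\epsilon^3)\eta_k+\Lambda/2$, so it is small. Condition 1 persists because $|X_{k+1}|\le\max\{|X_k|,\eta_k/2,2\Lambda\}$. Condition 2 persists because the average of the two sides grows by $\eta_k/4\le0.3\eta_k$.

**Update at the leaves.** Set the margin of the old leader's leaf to $-2\operatorname{sgn}(X_k)X_{k+1}$. This differs from its unperturbed update $-2|X_k|+\eta_k$ by at most $2\Lambda$, so the perturbation is small.

If the leader is unchanged, leave the other leaf unperturbed. If the leader changes, set the new leader's leaf to margin $-2|X_{k+1}|$. That leaf had stationary probability at most $\epsilon^3$ at time $k$, and the change is at most $4S_{k+1}$, so the perturbation is hidden. Condition 3 holds in both cases.

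Finally, $Z_k(\text{loop})\in[0,S_k]$, and the average of the two sides lies in $[-1.5\Lambda,S_k]$. Together with conditions 1 and 3, this gives $|Z_k|\le2S_k$. ∎

## D Proof of Proposition 4.2

Let $v_1,\dots,v_d$ be the standard basis. For a coordinate $j$ and a sign $\varsigma$, define
$$\mathcal I_{j,\varsigma}=\{i:b_i=\varsigma,\ \alpha_{ij}(0)>0\}.$$
Each neuron belongs to this set independently with probability $1/4$. By Hoeffding's inequality, all $2d$ sets have size at least $m/8$ with probability at least $1-2de^{-m/32}\ge0.95$.

Also, $\mathbb E\sum_ju_{\alpha(0)}(v_j)^2=1/2$. By Markov's inequality, this sum is at most $10$ with probability at least $0.95$. Assume that both events hold.

Given a target $F$ with $|F|\le3$, put $\delta_j=F(v_j)-u_{\alpha(0)}(v_j)$. For $\delta_j\ne0$, increase $\alpha_{ij}$ by $\sqrt m\,|\delta_j|/|\mathcal I_{j,\operatorname{sgn}\delta_j}|$ for every $i\in\mathcal I_{j,\operatorname{sgn}\delta_j}$.

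No activation changes on any basis vector, and the output at $v_j$ changes by exactly $\delta_j$. Both the network and its linearization therefore equal $F$. Moreover,
$$\|\alpha-\alpha(0)\|_2^2\le8\sum_j\delta_j^2\le16(9d+10).\qquad ∎$$

## E Proof of Theorem 4.3

Let $\eta=(1-\gamma)/(8R)$, and define
$$\xi_k=Q_k-Q^{\pi_k},\qquad \zeta_k=S_{k+1}f_{k+1}-S_kf_k-\eta Q_k.$$
Fix a state and omit it from the notation. Put $x=\eta(Q_k-V^{\pi_k})$, so that $|x|\le1$ and $\pi_{k+1}\propto\pi_ke^{x+\zeta_k}$. Using $e^x\le1+x+x^2$ and $\log(1+y)\le y$, we obtain
$$\mathrm{KL}(\pi^*\|\pi_k)-\mathrm{KL}(\pi^*\|\pi_{k+1})\ge\eta\langle Q_k,\pi^*-\pi_k\rangle-\langle x^2,\pi_k\rangle-2\|\zeta_k\|_\infty. \tag{E.1}$$

For every action, $0\le V^*-Q^{\pi_k}\le2R$. Therefore
$$\mathrm{Var}_{\pi_k}(Q^{\pi_k})\le\langle(V^*-Q^{\pi_k})^2,\pi_k\rangle\le2R(V^*-V^{\pi_k}).$$
Since $|\xi_k|\le2R$ and $4R\eta=(1-\gamma)/2$, it follows that
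$$\langle x^2,\pi_k\rangle\le\frac{\eta(1-\gamma)}2(V^*-V^{\pi_k})+\eta\langle|\xi_k|,\pi_k\rangle. \tag{E.2}$$

By the Cauchy–Schwarz inequality and (3.1),
$$|\mathbb E_{\nu^*}\langle\xi_k,\pi^*-\pi_k\rangle|\le\psi\epsilon',\qquad \mathbb E_{\nu^*}\langle|\xi_k|,\pi_k\rangle\le\varphi\epsilon', \tag{E.3}$$
$$\mathbb E_{\nu^*}\|\zeta_k\|_\infty\le\sqrt{|\mathcal A|}\,\varphi\,\epsilon\,\eta(k+1).$$

Write $\Phi_k=\mathbb E_{\nu^*}\mathrm{KL}(\pi^*\|\pi_k)$. Average (E.1) over $\nu^*$, and apply (2.1), (E.2), and these bounds. This gives
$$\frac{\eta(1-\gamma)}2\Delta(\pi_k)\le\Phi_k-\Phi_{k+1}+\eta(\varphi+\psi)\epsilon'+2\sqrt{|\mathcal A|}\,\varphi\,\epsilon\,\eta(k+1).$$
Sum over $k<K$, use $\Phi_0\le\log|\mathcal A|$ and $\Phi_K\ge0$, and divide by $K\eta(1-\gamma)/2$. This proves the stated inequality.

When $\epsilon'=0$, both terms in (E.3) vanish. If instead $\|\xi_k\|_{L^2(\tilde\sigma_k)}\le\epsilon'$, their sum is at most $3\,\mathbb E_{\nu^*}\|\xi_k\|_\infty\le3\sqrt{|\mathcal A|}\,\varphi\,\epsilon'$, which proves the last claim. ∎
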